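# Safe Minimax Adaptive Control of Positive Systems: Exact Solvability and Gain Bounds for Compact Model Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when safe minimax adaptive control of a positive linear system with nonnegative disturbances is possible. The model lies in an arbitrary compact set, the stage cost is strictly positive, and the input must obey the uniformly bounded input limits of every model consistent with the data. We prove that the game has finite value for some disturbance penalty if and only if each model, when undisturbed, can be steered towards the origin under a lower semicontinuous version of these limits.

A switching controller then has $\ell_1$-gain at most $(4LP)^{d+o(d)}$. Here $d$ is the dimension of the uncertainty, $L$ bounds the one-step growth, and $P$ is a gain achievable when a nominal model is supplied. Examples require gain at least $(LP/4)^d$. The guarantee applies to continuum model sets and can be attained, up to lower-order terms in the exponent, with finite-dimensional memory.

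For a scalar plant with known pole $a>1$ and unknown input gain in $[1,H]$, certainty equivalence diverges when $H$ is large. A probing controller attains the asymptotically optimal log-gain $\sqrt{2\ln a\ln H}$ as $H\to\infty$.

## 1 Introduction

An adaptive controller learns from the same inputs that it uses for regulation. When each input must also be safe for every model not yet excluded, the available experiments depend on what has already been learned. A controller may then be unable to stabilize the plant until it has excluded a model, and unable to exclude that model with any input it is allowed to use.

Minimax adaptive control treats the model and the disturbances as an adversary. Bellman inequalities give gain bounds for finite model sets [2], and exact solutions are known for certain structured problems [3], [4], [5]. Without state or input constraints, switching among candidate controllers gives finite gain on compact sets of stabilizable plants [6], [8]. For fully actuated plants, large probing inputs give a gain exponential in the dimension, up to logarithmic factors in the exponent [10]. Exponential growth is unavoidable [11]. Limits imposed by safety have been studied for identification [12] and for regret [13].

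Bencherki, Ohlin and Meijer [1] posed a minimax problem for positive systems in which nonnegative disturbances allow models to be excluded, and each exclusion may relax the input limits. Their performance result [1, Theorem 2] bounds the cost of a certainty-equivalence (CE) law. It requires a finite model set and a family of inequalities indexed by subsets and triples of models. They leave open both the guarantees for continuum sets and the stability of their CE law on such sets. The switching results above do not answer these questions, because a model's own controller may be inadmissible.

**Contributions.** We keep the input limits of [1], assume that they are uniformly bounded, and take the stage cost strictly positive.

- *(C1)* For every compact model set, we give a necessary and sufficient condition for the value to be finite for some disturbance penalty; see Theorem 1.
- *(C2)* We bound the gain of a switching controller independently of the number of models. The exponent in the bound is asymptotically optimal; see Theorems 1 and 2.
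- *(C3)* Whenever the problem is solvable, a controller with finite-dimensional memory achieves finite gain; see Proposition 1.
- *(C4)* We reduce the condition to explicit tests for three model classes. These include both continuum examples of [1], the input-matrix example when $A>0$; see Section 5.
- *(C5)* On a scalar interval, we show that the CE law of [1] can diverge, and we find the optimal gain to leading logarithmic order; see Section 6.

We do not compute the smallest feasible penalty in general. When the inequalities of [1] are feasible, they may certify a smaller penalty than our bound does.

Several ingredients have precedents. The estimator is that of [1]. Restarting when the accumulated state crosses a threshold follows [6], [10]. Combining nominal controllers with a model selector follows supervisory control [7], [8] and consistent model chasing [9]. Our passage from open-loop steering to feedback is in the spirit of [14], and our count of failed estimates is related to eluder-dimension arguments [15].

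**Organization.** Section 2 states the problem and Section 3 introduces two auxiliary problems. Section 4 contains the main theorem. Sections 5 and 6 treat particular model classes, and Section 7 concludes. Proofs are in the appendix.

**Notation.** Inequalities, absolute values, infima and minima of matrices are entrywise. The $\ell_1$ norm is $\|\cdot\|$, the Euclidean norm is $\|\cdot\|_2$, and $\mathbf e_j$ is the $j$th unit vector. A model is written $\theta=[A\ B]$, and $z_t$ stacks $x_t$ and $u_t$. If $|u|\le Ex$, then $u=\Lambda Ex$ for a diagonal matrix with $|\Lambda|\le I$.

## 2 Problem formulation

### 2.1 Positive system class

Consider
$$
x_{t+1}=\theta_\star z_t+w_t,\qquad x_0\in\mathbb R^n_+,\quad u_t\in\mathbb R^m,\quad w_t\in\mathbb R^n_+, \tag{1}
$$
where $\theta_\star\in\mathcal M$ is fixed and unknown.

**Assumption 1 (Models and input bounds).** The set $\mathcal M$ is compact and has at least two elements. Each $\theta=[A\ B]\in\mathcal M$ has a bound $E_\theta\in\mathbb R_+^{m\times n}$ with $A\ge|B|E_\theta$. The matrix $\overline E=\sup_\theta E_\theta$ is finite.

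As in [1], define
$$
\mathcal C_t=\{\theta\in\mathcal M: x_{\tau+1}\ge\theta z_\tau\text{ for }\tau<t\},\qquad E(\mathcal C)=\inf_{\theta\in\mathcal C}E_\theta. \tag{2}
$$
A deterministic causal policy is *admissible* if $|u_t|\le E(\mathcal C_t)x_t$ for all $t$. Since $\theta_\star\in\mathcal C_t$, such a policy keeps the state nonnegative.

Two constants describe the model set. First, fix $L\ge1$ such that
$$
\|Ax+Bu\|\le L\|x\|\quad\text{for all }[A\ B]\in\mathcal M,\ x\ge0,\ |u|\le\overline Ex. \tag{3}
$$
Second, consider the differences $\theta-\theta'$ of models. Let $d$ be the smaller of the dimension of their span and the dimension of the span of all their rows. Then $d\le n+m$, and $d\le|\mathcal M|-1$ for finite sets.

### 2.2 The minimax problem and its gain

**Problem 1.** Given $s,\gamma\in\mathbb R^n_+$ and $r\in\mathbb R^m$, find $J_\star(x_0)=\inf_\mu J_\mu(x_0)$ over admissible policies, where
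$$
J_\mu(x_0)=\sup_{\theta_\star\in\mathcal M,\ w\ge0,\ T\ge0}\ \sum_{t=0}^T\bigl(s^\top x_t+r^\top u_t-\gamma^\top w_t\bigr).
$$

**Assumption 2 (Strictly positive stage cost).** There is $\delta>0$ such that $s-E_\theta^\top|r|\ge\delta\mathbf 1$ for all $\theta\in\mathcal M$.

This is the strict form of [1, Assumption 3(ii)]. With $\bar s=2\max_q s_q$, every admissible input satisfies
$$
\delta\|x\|\le s^\top x+r^\top u\le\bar s\|x\|. \tag{4}
$$

Write
$$
S_T=\sum_{t=0}^T\|x_t\|,\qquad W_T=\|x_0\|+\sum_{t<T}\|w_t\|.
$$
A policy has *gain* $\Gamma$ if $S_T\le\Gamma W_T$ for all $\theta_\star$, $x_0$, $w$ and $T$. Let $\Gamma_\star$ be the infimum of the gains of admissible policies. By (4), a policy $\mu$ with gain $\Gamma$ satisfies
$$
J_\mu(x_0)\le\bar s\,\Gamma\|x_0\|\qquad\text{whenever }\gamma\ge\bar s\,\Gamma\mathbf 1. \tag{5}
$$

## 3 Two auxiliary problems

### 3.1 Steering a known model safely

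An arbitrarily small disturbance can keep the neighbours of a consistent model consistent. The relevant input bounds are therefore the lower semicontinuous envelopes
$$
\underline E_\theta=\lim_{\epsilon\downarrow0}\ \inf\{E_{\theta'}:\theta'\in\mathcal M,\ \operatorname{dist}(\theta',\theta)<\epsilon\},\qquad \underline E(\mathcal C)=\inf_{\theta\in\mathcal C}\underline E_\theta .
$$
They equal the original bounds if $\mathcal M$ is finite or $E_\theta$ is continuous in $\theta$.

**Definition 1.** The set $\mathcal M$ is *safely steerable* if, for every $\theta\in\mathcal M$ and every $x_0\ge0$ with $\|x_0\|=1$, there are a horizon $N$ and inputs $u_0,\dots,u_{N-1}$ such that
$$
x_{t+1}=\theta z_t,\qquad |u_t|\le\underline E(\mathcal C_t)x_t,\qquad \|x_N\|<\tfrac12 .
$$

The horizon and the inputs may depend on $\theta$ and $x_0$, and there is no adversary. The planner knows the model, but must respect the limits of every other model until the data exclude it.

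### 3.2 Control with a hint

In the second problem, the controller receives a nominal model $\hat\theta$, called the hint. Its prediction error is counted as an additional disturbance.

**Definition 2.** A family $(\pi_{\hat\theta})_{\hat\theta\in\mathcal M}$ of admissible policies has *hinted gain* $P$ if, under each $\pi_{\hat\theta}$ and for all $\theta_\star$, $x_0$, $w$ and $T$,
$$
S_T\le P\Bigl(W_T+\sum_{t<T}\|(\hat\theta-\theta_\star)z_t\|\Bigr). \tag{6}
$$

Necessarily $P\ge1$. A policy may ignore the hint, so the infimum of the hinted gains is a lower bound on $\Gamma_\star$.

## 4 A solution for compact model sets

Given a family with hinted gain $P$, put $G=4LP$ and use the following controller.

> At $t=0$, and whenever $\lfloor\log_G S_t\rfloor$ increases (with $\log_G0=-\infty$), choose
> $$
> \hat\theta\in\arg\min_{\theta\in\mathcal C_t}\ \mathbf 1^\top[\,I\ \ {-\theta}\,]Z_t,\qquad Z_t=\sum_{\tau<t}\begin{bmatrix}x_{\tau+1}\\ z_\tau\end{bmatrix}. \tag{7}
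> $$
> Start $\pi_{\hat\theta}$ afresh from the current state, and follow it until the next such time.

A restarted policy uses only part of the data, so its consistency set contains $\mathcal C_t$. The controller is therefore admissible.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(i) For some $\gamma\ge0$, the value $J_\star(x_0)$ is finite for every $x_0\ge0$.*

*(ii) $\mathcal M$ is safely steerable.*

*(iii) Some family of admissible policies has finite hinted gain.*

*(iv) $\Gamma_\star<\infty$.*

*Given a family with hinted gain $P$, let $G=4LP$, and let $\nu$ be the least integer greater than $d$ such that*
$$
G^{(\nu-d)(\nu-d+1)/2}>\bigl(4\nu^{3/2}G\bigr)^\nu. \tag{8}
$$
*Then the controller (7) has gain $\Gamma=(4LP)^{\nu+1}$ and satisfies the cost bound (5). Moreover, $\nu=d+O\bigl(\sqrt{d\log(d+1)}\bigr)$ with an absolute constant.*

*Proof.* See Appendix A.1. ∎

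**Remark 1.** Under Assumption 2, the hypotheses of [1, Theorem 2] imply (i), and hence (ii). Section 6 gives a safely steerable pair of models for which those hypotheses fail for every $\gamma$.

The exponent in Theorem 1 cannot be improved to leading order.

**Theorem 2.** *Let $d\ge1$ and $\ell\ge0$ be integers, and let $L\ge2$. There is a finite model set of dimension $d$, with known $A$ and a common input bound, that satisfies (3), admits hinted gain $P=2^{\ell+1}-1$, and has*
$$
\Gamma_\star\ge\tfrac P2\bigl(\tfrac{LP}4\bigr)^d .
$$

*Proof.* See Appendix A.2. ∎

Thus, for $L\ge2$, the worst-case value of $\log\Gamma_\star$ is $(1+o(1))\,d\log(LP)$ as $d$ and $LP$ tend to infinity.

The set $\mathcal C_t$ in (7) need not have a description of fixed size. To avoid storing it, put $\omega_\tau=\|x_{\tau+1}\|+L\|x_\tau\|$ and use instead
$$
\hat\theta\in\arg\min_{\theta\in\mathcal M}\sum_{\tau<t,\ \omega_\tau>0}\frac{\|x_{\tau+1}-\theta z_\tau\|_2^2}{\omega_\tau}. \tag{9}
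$$
This criterion depends on the data only through a recursively updated Gram matrix of order $2n+m$.

**Proposition 1.** *With (9) in place of the estimate in (7), the controller has gain $(4LP)^{\nu'+1}$, where $\nu'=d+O\bigl(\sqrt{d\log(2nd)}+\log(2n)\bigr)$. Under the equivalent conditions of Theorem 1, finite gain is achieved by a controller that stores a fixed finite number of real variables.*

*Proof.* See Appendix A.3. ∎

## 5 Explicit tests for continuum model classes

In general, our hinted policies come from a compactness argument. This section gives explicit tests for three classes, and explicit policies for two of them.

Call $\theta$ *stabilizable* if
$$
p_\theta=\mathbf 1+A^\top p_\theta-E_\theta^\top|B^\top p_\theta| \tag{10}
$$
has a solution $p_\theta\ge0$. We use the following result of Rantzer [16]. Equation (10) is solvable exactly when the minimum of $\sum_t\|x_t\|$, subject to $x_{t+1}=\theta z_t$ and $|u_t|\le E_\theta x_t$, is finite for all $x_0\ge0$. The minimum is then $p_\theta^\top x_0$, and $p_\theta$ is found by a linear program.

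Put $\Lambda_\theta=-\operatorname{diag}(\operatorname{sgn}B^\top p_\theta)$ and $K_\theta=\Lambda_\theta E_\theta$. Then
$$
p_\theta=\mathbf 1+(A+BK_\theta)^\top p_\theta\ge\mathbf 1. \tag{11}
$$
Let $\bar p$ be the supremum of the entries of all $p_\theta$.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(a) Common bound. Suppose that $E_\theta$ does not depend on $\theta$. Then $\Gamma_\star<\infty$ if and only if every model is stabilizable. In that case $\bar p<\infty$, and the laws $u=K_{\hat\theta}x$ have hinted gain $\bar p$.*

*(b) Unknown input matrix. Suppose that $A$ is known and all entries of all $E_\theta$ are at least $\underline e>0$. Suppose also that $E_\theta$ is $\lambda$-Lipschitz in $B$ for the largest-entry norm. Then $\Gamma_\star<\infty$ if and only if every model is stabilizable. In that case $\bar p<\infty$, and the probing policies of Appendix A.4 have hinted gain*
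$$
P=4(4m+6\bar p)^2L^{4m+1}\max\{1,\ 4\lambda\bar b\bar p/\underline e\},\qquad \bar b=\max_{\mathcal M}\sum_{q,j}|B_{qj}| .
$$

*(c) Scalar state. Suppose that $n=1$. For $\theta=[a\ b]$, define*
$$
F_0=\underline E(\mathcal M),\qquad F_{k+1}=\underline E\bigl(\{[a'\ b']\in\mathcal M: a-a'\ge|b-b'|F_k\}\bigr).
$$
*Then $\Gamma_\star<\infty$ if and only if, for every $\theta\in\mathcal M$, some $k$ satisfies $a-|b|F_k<1$.*

*Proof.* See Appendix A.4. ∎

**Example 1 (An interval of input matrices).** In [1, Example 2], $A$ is known, $m=1$, and $B$ ranges over a box that excludes zero, so $d=1$. If $A>0$, the input limits there are generated by
$$
[E_\theta]_\ell=\Bigl(\max_q|B_q|/A_{q\ell}\Bigr)^{-1}.
$$
This function is positive and Lipschitz on the box. By (b), finite gain is achievable exactly when each model is stabilizable under its own bound. This remains true even if the initial bound $E(\mathcal M)$ is too tight for stabilization.

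**Example 2 (An interval of state matrices).** In [1, Example 3], $A=A_0+ac^\top$ with $a$ in a box, $B$ is known, and the bound is common. Again $d=1$, and (a) applies. For $d=1$, inequality (8) holds at $\nu=10$ for all $G\ge4$, and at $\nu=4$ for $G>1024$. If every model is stabilizable, the gain is therefore at most $(4L\bar p)^{11}$, and at most $(4L\bar p)^5$ when $4L\bar p>1024$, in every dimension.

In both examples, the endpoint recursions of [1] implement (7).

**Example 3 (Stabilizability is not enough).** Take $\mathcal M=\{[2\ \ 1],\,[\tfrac12\ \ 1]\}$ with bounds $2$ and $\frac12$. Each model has a deadbeat law within its own bound. For the first model, $F_k=\frac12$ and $a-|b|F_k=\frac32$ for all $k$. By (c), no admissible policy has finite gain.

## 6 The price of safe probing on an interval

Consider
$$
x_{t+1}=ax_t+bu_t+w_t,\qquad a>1\text{ known},\quad b\in[1,H],\quad E_b=a/b, \tag{12}
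$$
with $s=1$ and $r=0$. This is a scalar instance of [1, Example 2], and every model has a deadbeat law.

Suppose that $a(1-1/H)>1$, $b=1$, $w=0$ and $x_0>0$. Nonpositive inputs never exclude the model $H$, so they give $x_{t+1}\ge a(1-1/H)x_t$. The CE law of [1] uses only such inputs, and therefore diverges. Every stabilizing policy must at some time apply a positive input, although this raises the state under every model.

The same obstruction arises for the pair $b\in\{1,H\}$. With all three indices equal to the model $b=1$, the inequality of [1, Theorem 2] requires $p_{11}\ge1+(a+K)p_{11}$ with $p_{11}\ge0$ and $|K|\le a/H$. This is impossible, whereas Corollary 1(b) gives finite gain.

For (12), use the following policy, where $h$ is the current upper endpoint of $\mathcal C_t$ and $Q=2+\sqrt{\ln H}$.

> Probe with $u=ax/h$. If the probe reduces $h$ by a factor of at least $Q$, probe again. Otherwise apply $u=-ax/h$ for one step, and then resume probing.

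**Theorem 3.** *For the system (12) with fixed $a>1$,*
$$
\ln\Gamma_\star=\sqrt{2\ln a\,\ln H}+O(\ln\ln H)\qquad\text{as }H\to\infty,
$$
*where the implied constant depends on $a$. The probing policy attains this bound.*

*Proof.* See Appendix A.5. ∎

## 7 Conclusion

Under Assumptions 1 and 2, a noise-free steering condition decides whether the safe minimax problem has finite value for some penalty. The accompanying controller handles finite and continuum model sets alike, and the exponent of its gain bound is optimal to leading order. Two questions remain:

- *(i)* Can the exponent $d+O(\sqrt{d\log(d+1)})$ be reduced to $d+O(1)$?
- *(ii)* How hard is it to test safe steerability when $n>1$ and both $A$ and the input bound vary over the model set?

## Appendix A: Proofs

### A.1 Proof of Theorem 1

The first lemma limits how many estimates can fit the past well and still fail later.

**Lemma 1.** *Let $\nu>d$, and let $\Delta_1,\dots,\Delta_\nu$ be differences of models. For finite sets of times $I_j$ and weights $c_j>0$, put*
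$$
b_{kj}=c_j\sum_{t\in I_j}\|\Delta_kz_t\|.
$$
*Let $\beta>0$ and $0<\rho\le1$. Suppose that $b_{kk}\ge1$ and $b_{kj}\le\beta_{kj}$, where $\beta_{kj}=\beta$ for $j\ge k$ and $\beta_{kj}=\beta\rho^j$ for $j<k$. Then*
$$
\rho^{-(\nu-d)(\nu-d+1)/2}\le(2\nu^{3/2}\beta)^\nu .
$$

*Proof.* We first construct a $\nu\times\nu$ matrix $M$ with rank at most $d$, unit diagonal, and $|M_{kj}|\le\nu\beta_{kj}$.

If $d$ is the dimension of the span of the differences, take
$$
M_{kj}=\frac{c_j}{b_{kk}}\sum_{t\in I_j}\operatorname{sgn}(\Delta_jz_t)^\top\Delta_kz_t .
$$
Row $k$ is the image of $\Delta_k/b_{kk}$ under a fixed linear map, which gives the rank bound.

If $d$ is the dimension of the span of the rows, write $b_{kj}=\sum_qb_{kj}^{q}$, where $b_{kj}^q$ is the contribution of row $q$ of $\Delta_k$. For each $k$,
$$
\sum_qb^q_{kk}\ \ge\ 1\ \ge\ \sum_q\frac1\nu\sum_j\frac{b^q_{kj}}{\beta_{kj}} .
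$$
Hence some $q=q(k)$ satisfies $b_{kk}^q>0$ and $b^q_{kk}\ge\nu^{-1}\sum_jb^q_{kj}/\beta_{kj}$. Let $v_k$ be that row of $\Delta_k$, and take
$$
M_{kj}=\frac{c_j}{b^{q(k)}_{kk}}\sum_{t\in I_j}\operatorname{sgn}(v_jz_t)\,v_kz_t .
$$
The $v_k$ lie in a space of dimension $d$, so this matrix also has the required properties.

Let $M'$ be the strictly lower triangular part of $M$. Then $\det(M-M')=1$. Expand this determinant by multilinearity into $2^\nu$ terms, according to the set $\mathcal J$ of columns taken from $M'$. A term vanishes unless $|\mathcal J|\ge\nu-d$.

Each column of $M$ has Euclidean norm at most $\nu^{3/2}\beta$, and column $j$ of $M'$ has norm at most $\nu^{3/2}\beta\rho^j$. Hadamard's inequality gives
$$
1\le2^\nu(\nu^{3/2}\beta)^\nu\rho^{1+2+\dots+(\nu-d)} .\qquad∎
$$

The second lemma turns local contraction into a hinted gain. Call $\|x_{t+1}-\hat\theta z_t\|$ the *residual* at time $t$.

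**Lemma 2.** *Let $C\ge1\ge\varepsilon>0$. Suppose that each policy $\pi_{\hat\theta}$ of an admissible family divides time into blocks $[\tau_i,\tau_{i+1})$. Let $\xi_i=\|x_{\tau_i}\|$, and let $R_i$ be the total residual of block $i$. Suppose that*

*(1) the sum of $\|x_t\|$ over block $i$ is at most $C\xi_i$;*

*(2) every completed block has $\xi_{i+1}\le\xi_i/2$ or $R_i>\varepsilon\xi_i$.*

*Then the family has hinted gain $4LC^2/\varepsilon$.*

*Proof.* If $R_i>\varepsilon\xi_i$, then (3) gives $\xi_{i+1}\le LC\xi_i+R_i\le2LCR_i/\varepsilon$. So in either case
$$
\xi_{i+1}\le\xi_i/2+2LCR_i/\varepsilon.
$$
Summing over the blocks begun by time $T$ yields
$$
S_T\le C\sum_i\xi_i\le2C\|x_0\|+\frac{4LC^2}\varepsilon\sum_{t<T}\|x_{t+1}-\hat\theta z_t\| .
$$
Each residual is at most $\|w_t\|+\|(\hat\theta-\theta_\star)z_t\|$, which proves (6). ∎

In our constructions, a block that starts at the zero state consists of one step with $u=0$. Such a block satisfies both conditions, so we describe only blocks with $\xi_i>0$.

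**(i) implies (ii).** Fix $\theta=[A\ B]$ and $x_0\ge0$ with $\|x_0\|=1$. Take a policy with cost $J<\infty$ at $x_0$, and an integer $N>2(J+1)/\delta$.

Put $g=5nL$. Run the policy on $\theta$ with $w_t=\eta g^t\mathbf 1$, where $\eta>0$ is so small that $\sum_{t\le N}\gamma^\top w_t\le1$. By (4), $\delta S_N\le J+1$. Hence $\|x_{N'}\|<\frac12$ for some $N'\le N$.

Write $u_t=K_tx_t$ with $|K_t|\le E(\mathcal C_t)$. Apply the same gains without disturbance:
$$
\bar x_0=x_0,\qquad \bar u_t=K_t\bar x_t,\qquad \bar x_{t+1}=\theta\bar z_t .
$$
Since $A+BK_t\ge0$, both $\bar x_t$ and $\tilde x_t=x_t-\bar x_t$ are nonnegative. In particular, $\|\bar x_{N'}\|<\frac12$. Also $\|\tilde x_{t+1}\|\le L\|\tilde x_t\|+n\eta g^t$, so induction gives $\|\tilde x_t\|\le2n\eta g^{t-1}$.

Let $\bar{\mathcal C}_t$ be the consistency set of the undisturbed data, and take $\theta'\in\bar{\mathcal C}_t$. For $\tau<t$ we have $(\theta'-\theta)\bar z_\tau\le0$, and therefore
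$$
(\theta'-\theta)z_\tau\le(\theta'-\theta)(z_\tau-\bar z_\tau)\le2L\|\tilde x_\tau\|\mathbf 1\le\tfrac45w_\tau .
$$
Thus $\theta'$ satisfies all the inequalities defining $\mathcal C_t$ strictly. A neighbourhood of $\theta'$ in $\mathcal M$ then lies in $\mathcal C_t$, so $E(\mathcal C_t)\le\underline E_{\theta'}$. Taking the infimum over $\theta'$ gives $|K_t|\le\underline E(\bar{\mathcal C}_t)$. The undisturbed trajectory satisfies Definition 1.

**(ii) implies (iii).** Fix a pair $(\theta,\bar x_0)$ with $\bar x_0\ge0$ and $\|\bar x_0\|=1$. Take a trajectory $(\bar x_t,\bar u_t)$ of length $N$ from Definition 1. Put $D_t=\underline E(\bar{\mathcal C}_t)$ and write $\bar u_t=\Lambda_tD_t\bar x_t$, with $\Lambda_t$ diagonal and $|\Lambda_t|\le I$.

The associated *plan*, started at time $\tau$, applies
$$
u_{\tau+t}=\Lambda_t\min\{D_t,E(\mathcal D_t)\}\,x_{\tau+t},\qquad 0\le t<N.
$$
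Here $\mathcal D_t$ is the set of models consistent with the first $t$ transitions of the plan. The inputs are admissible because $\mathcal D_t\supseteq\mathcal C_{\tau+t}$.

Let $\xi=\|x_\tau\|>0$. We claim that there is $\varepsilon_0>0$ with the following property. If $(\hat\theta,x_\tau/\xi)$ is within $\varepsilon_0$ of $(\theta,\bar x_0)$ and the plan has total residual at most $\varepsilon_0\xi$, then $\|x_{\tau+N}\|\le\xi/2$.

Suppose not. Consistency sets are invariant under positive scaling of the data, so we may take $\xi=1$ and $\tau=0$. There is then a sequence of executions with $\hat\theta\to\theta$, $x_0\to\bar x_0$, residuals tending to zero, and $\|x_N\|>\frac12$.

We show by induction that their data converge to the barred data. Assume that this holds up to $x_t$. Every limit point of models drawn from the sets $\mathcal D_t$ then lies in $\bar{\mathcal C}_t$. Compactness of $\mathcal M$ and the definition of $\underline E$ give $\liminf E(\mathcal D_t)\ge D_t$ entrywise. Hence $u_t\to\bar u_t$, and so $x_{t+1}\to\bar x_{t+1}$. This contradicts $\|\bar x_N\|<\frac12$ and proves the claim.

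The pairs $(\theta,\bar x_0)$ form a compact set, so finitely many of the open $\varepsilon_0$-balls cover it. Let $N$ now be the greatest length of their plans. Let $\varepsilon\in(0,1]$ be at most their smallest radius.

At the start of a block, $\pi_{\hat\theta}$ selects a ball containing $(\hat\theta,x_\tau/\xi)$ and executes its plan. The block ends when the plan is complete or the accumulated residual exceeds $\varepsilon\xi$. Every state in the block has norm at most $2L^N\xi$. Lemma 2 therefore applies with $C=2NL^N$.

**(iii) implies (iv), with the stated gain.** Fix a trajectory of the controller (7) and a horizon $T$, and put $W=W_T$. If $W=0$, then $S_T=0$. Otherwise, let $h_1$ be the least integer power of $G$ that is at least $W$, and put $h_k=h_1G^{k-1}$. Since $h_1<GW$, it suffices to prove $S_T<h_{\nu+1}$.

Suppose instead that $S_T\ge h_{\nu+1}$. For $k\le\nu+1$, let $t_k$ be the first time at which $S_t\ge h_k$. By (3), $S_t\le LS_{t-1}+W$ for $t\le T$, with $S_{-1}=0$. Therefore
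$$
S_{t_k}\le(L+1)h_k<h_{k+1}. \tag{13}
$$
So the $t_k$ are distinct, consecutive restart times.

For $k\le\nu$, let $\theta_k$ be the estimate chosen at $t_k$. Put
$$
\Delta_k=\theta_k-\theta_\star,\qquad I_k=[t_k,t_{k+1}),\qquad c_k=1/(Lh_k).
$$
We check the three hypotheses of Lemma 1.

*Diagonal entries.* Apply (6) from $t_k$ to $t_{k+1}$. Using $P\ge1$, (13) and $W\le h_k$, we obtain
$$
4LPh_k\le S_{t_{k+1}}\le P\Bigl(S_{t_k}+W+\sum_{t\in I_k}\|\Delta_kz_t\|\Bigr)\le Ph_k(L+2+Lb_{kk}).
$$
Since $L\ge1$, this gives $b_{kk}\ge1$.

*Entries with $j\ge k$.* By (3), $\|\Delta_kz_t\|\le2L\|x_t\|$. Since $S_{t_{j+1}-1}<Gh_j$, we get $b_{kj}\le2G$.

*Entries with $j<k$.* On $\mathcal C_{t_k}$, all past prediction errors are nonnegative. The objective in (7) is therefore $\sum_{t<t_k}\|x_{t+1}-\theta z_t\|$. It is at most $W$ at $\theta_\star$, and hence also at $\theta_k$. By the triangle inequality,
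$$
\sum_{t<t_k}\|\Delta_kz_t\|\le2W\le2h_1 .
$$
Thus $b_{kj}\le2G\cdot G^{-j}$.

Lemma 1 with $\beta=2G$ and $\rho=1/G$ now contradicts (8). This proves the gain bound.

Since $G\ge4$, we have $4\nu^{3/2}G\le G^{2+\frac34\log_2\nu}$. So (8) holds as soon as $(\nu-d)^2\ge\nu\bigl(4+\frac32\log_2\nu\bigr)$, which gives the estimate for $\nu$.

**(iv) implies (i).** This is (5). ∎

### A.2 Proof of Theorem 2

Use states $x_{i,j}$ with $0\le i\le d$ and $0\le j\le\ell$. Use inputs $u_1,\dots,u_d$ with $|u_i|\le x_{i-1,\ell}$. For $\sigma\in\{-1,1\}^d$, define the undisturbed dynamics by
$$
x_{0,0}^+=0,\qquad x_{i,j+1}^+=2x_{i,j}\quad(j<\ell),\qquad x_{i,0}^+=\tfrac L2\,(x_{i-1,\ell}+\sigma_iu_i)\quad(i\ge1).
$$
These $2^d$ models satisfy Assumption 1 and (3), and their dimension is $d$.

If $\sigma$ is known, the law $u_i=-\sigma_ix_{i-1,\ell}$ removes all mass at the end of each chain. Thus $\bar p=1+2+\dots+2^\ell=P$. By Corollary 1(a), whose proof does not use this theorem, $P$ is a hinted gain.

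Now fix any admissible policy. Start with unit mass at $(0,0)$ and take $w=0$. Only one coordinate is nonzero at a time, and $u_i=0$ unless that coordinate is $(i-1,\ell)$. The input applied there depends only on $\sigma_1,\dots,\sigma_{i-1}$.

We can therefore choose the signs successively so that $\sigma_iu_i\ge0$. For the resulting fixed model, the mass reaching $(d,\ell)$ is at least
$$
2^\ell\bigl(2^{\ell}L/2\bigr)^d\ge\tfrac P2(LP/4)^d .
$$
Since $W_T=1$, the claim follows. ∎

### A.3 Proof of Proposition 1

In Appendix A.1, the estimator was used only for the entries with $j<k$. We have $\|w_t\|_2\le\|w_t\|\le\omega_t$. So the criterion in (9) at time $t_k$ is at most $W$ at $\theta_\star$, and hence at $\theta_k$. Therefore
$$
\sum_{t<t_k,\ \omega_t>0}\|\Delta_kz_t\|_2^2/\omega_t\le4h_1 .
$$
Times with $\omega_t=0$ have $z_t=0$ and contribute nothing to $b_{kj}$.

By (13), $\sum_{t\in I_j}\omega_t\le(2L+1)h_{j+1}\le3LGh_j$. For $j<k$, the Cauchy–Schwarz inequality gives
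$$
b_{kj}\le\frac{\sqrt{12nLGh_1h_j}}{Lh_j}\le\sqrt{12n}\,G\cdot G^{-j/2}.
$$

Apply Lemma 1 with $\beta=\sqrt{12n}\,G$ and $\rho=G^{-1/2}$. The gain is at most $G^{\nu'+1}$, where $\nu'$ is the least integer greater than $d$ such that
$$
G^{(\nu'-d)(\nu'-d+1)/4}>\bigl(7\sqrt n\,\nu'^{3/2}G\bigr)^{\nu'} .
$$
As $G\ge4$, this holds once $(\nu'-d)^2$ exceeds an absolute multiple of $\nu'\log(2n\nu')$. The estimate for $\nu'$ follows.

Finally, use the hinted policies of Appendix A.1. The controller stores the Gram matrix, $S_t$, the hint, a plan index, a counter, and at most $N$ transitions. ∎

### A.4 Proof of Corollary 1

If $\Gamma_\star<\infty$, take $w=0$. Admissible inputs satisfy $|u|\le E_{\theta_\star}x$. By [16], every model is stabilizable and $\bar p\le\Gamma_\star$. This proves necessity in (a) and (b). It also gives $\bar p<\infty$ once sufficiency is proved.

**(a)** If $\theta$ is stabilizable, $u=K_\theta x$ drives its undisturbed state to zero. Thus $\mathcal M$ is safely steerable. Under $u=K_{\hat\theta}x$, equation (11) gives
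$$
\|x_t\|+p_{\hat\theta}^\top x_{t+1}\le p_{\hat\theta}^\top x_t+\bar p\,\|x_{t+1}-\hat\theta z_t\| .
$$
Summing over $t<T$ and using $p_{\hat\theta}\ge\mathbf 1$ proves (6) with $P=\bar p$.

**(b)** The $2m$ probes $u=\pm\underline e\|x\|\mathbf e_j$ are always admissible. Without disturbance, applying them in turn either reaches the zero state or excludes every model except the true one. In the latter case $K_\theta$ becomes admissible. Since $\underline E_\theta=E_\theta$ by continuity, $\mathcal M$ is safely steerable.

For the explicit policies, put $\varepsilon=1/\max\{1,4\lambda\bar b\bar p/\underline e\}$. A block starting with norm $\xi$ applies the $2m$ probes and then the law
$$
u=\Lambda_{\hat\theta}\min\{E_{\hat\theta},E(\mathcal D)\}\,x, \tag{14}
$$
where $\mathcal D$ is the set of models consistent with the probes. In either phase, the block ends as soon as $\|x\|\le\xi/2$ or its accumulated residual exceeds $\varepsilon\xi$. This gives condition (2) of Lemma 2.

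The first $2m+1$ states of a block have norm at most $2L^{2m}\xi$. The probing phase therefore contributes at most $4mL^{2m}\xi$ to the sum in condition (1).

Suppose that the block reaches (14). Each probe then had magnitude at least $\underline e\xi/2$ and residual at most $\varepsilon\xi$. Since both signs were used, every model in $\mathcal D$ satisfies $|B-\hat B|\le2\varepsilon/\underline e$ entrywise. Hence $E(\mathcal D)\ge E_{\hat\theta}-2\lambda\varepsilon/\underline e$ entrywise, and
$$
\|\hat B(u-K_{\hat\theta}x)\|\le2\bar b\lambda\varepsilon\|x\|/\underline e\le\|x\|/(2\bar p).
$$
By (11),
$$
\tfrac12\|x_t\|+p_{\hat\theta}^\top x_{t+1}\le p_{\hat\theta}^\top x_t+\bar p\,\|x_{t+1}-\hat\theta z_t\| .
$$
Sum this over the regulating steps other than the last step of the block. Their residuals total at most $\varepsilon\xi\le\xi$. Using $p_{\hat\theta}\ge\mathbf 1$ for the last state, the regulating phase contributes at most
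$$
2\bar p(2L^{2m}+1)\xi\le6\bar pL^{2m}\xi.
$$
Lemma 2 with $C=(4m+6\bar p)L^{2m}$ gives the stated $P$.

**(c)** By induction, the sets defining the $F_k$ decrease and the $F_k$ increase.

Along any undisturbed trajectory of $\theta$ that obeys the limits of Definition 1, we have $\underline E(\mathcal C_t)\le F_t$. This holds at $t=0$. If it holds up to time $t$, then $|u_\tau|\le F_tx_\tau$ for $\tau\le t$. Every model with $a-a'\ge|b-b'|F_t$ therefore lies in $\mathcal C_{t+1}$, which completes the induction. Consequently $x_{t+1}\ge(a-|b|F_t)x_t$, and the condition is necessary.

Conversely, suppose that $\underline E(\mathcal C_t)\ge F_k$. Apply the $2^m$ inputs $u=\operatorname{diag}(\sigma)F_kx$, with $\sigma\in\{-1,1\}^m$, in turn. Unless the state reaches zero, every surviving model satisfies $a-a'\ge|b-b'|F_k$. The bound is then at least $F_{k+1}$.

Repeat until $a-|b|F_k<1$, and then use $u=-\operatorname{diag}(\operatorname{sgn}b)F_kx$. The state tends to zero, so $\mathcal M$ is safely steerable. Theorem 1 completes the proof. ∎

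### A.5 Proof of Theorem 3

**Lower bound.** For large $H$, let $N$ be the largest integer with
$$
H\ge(2N)^{N+1}a^{N(N+1)/2}.
$$
Then $N=\sqrt{2\log_aH}-O(\ln\ln H)$. Define $h_0=H$ and $h_{t+1}=h_t/(2Na^{t+1})$, so that $h_N\ge2N$.

Against any admissible policy, take $b=1$, $x_0=1$ and
$$
w_t=(h_{t+1}-1)\max\{u_t,0\},\qquad t<N .
$$
The model $h_t$ lies in $\mathcal C_t$, so $|u_t|\le ax_t/h_t$.

If $x_t\le(1+t/N)a^t$, then $h_{t+1}|u_t|\le1/N$. This gives $w_t\le1/N$ and $x_{t+1}\le ax_t+1/N$, so the bound on $x_t$ propagates by induction. Hence $W_N\le2$.

On the other hand, $x_{t+1}\ge a\bigl(1-\frac1{2N}\bigr)x_t$, so $x_N\ge a^N/2$. Therefore $\Gamma_\star\ge a^N/4$.

**Upper bound.** Fix $T$ and set $w_t=0$ for $t\ge T$, which changes neither $S_T$ nor $W_T$. Call a probe *productive* if it reduces $h$ by a factor of at least $Q$.

The trajectory splits into runs. Each run consists of $k\ge0$ productive probes, one unproductive probe, and one regulating step. Within a run, denote the states by $y_0,\dots,y_{k+1}$, the upper endpoints by $h_i$, and the disturbances by $w_i$. Let $\Omega$ be the total disturbance of the run. A probe at $y_i>0$ gives
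$$
h_{i+1}=\min\Bigl\{h_i,\ b+\frac{w_ih_i}{ay_i}\Bigr\}. \tag{15}
$$

*The initial state of the next run.* At the unproductive probe, $y_{k+1}\le2ay_k+w_k$. If $y_k>0$, then (15) and $h_{k+1}>h_k/Q$ give
$$
1-b/h_{k+1}\le\min\{1,\ Qw_k/(ay_k)\}.
$$
The next run therefore starts at
$$
a(1-b/h_{k+1})y_{k+1}+w_{k+1}\le a(2Q+1)w_k+w_{k+1}\le3aQ\,\Omega .
$$
This bound also holds when $y_k=0$. The initial states of all runs thus sum to at most $3aQW_T$.

*Growth within a run.* For a productive probe, (15) gives $y_{i+1}=a(1+h_{i+1}/h_i)y_i$. Hence
$$
ay_i\le y_{i+1}\le\alpha y_i,\qquad \alpha=a(1+1/Q).
$$
For $i\le k-2$, the next probe is also productive, so $b\le h_{i+2}\le h_{i+1}/2$. By (15), $h_{i+1}/h_i\le2\Omega/y_i$.

If some index $i\le k$ has $y_i\ge2\Omega$, let $i_0$ be the first. Then $h_{i+1}/h_i\le a^{-(i-i_0)}$ for $i_0\le i\le k-2$. The product of these ratios is at least $1/H$, so $k-i_0\le\sqrt{2\log_aH}+2$. Also $y_{i_0}\le y_0+2\alpha\Omega$. If there is no such index, then $y_k<2\Omega$. In both cases,
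$$
y_k\le(y_0+2\alpha\Omega)\,\alpha^{\sqrt{2\log_aH}+2}.
$$
The states of the run sum to at most $\bigl(\frac a{a-1}+2a\bigr)y_k+\Omega$.

Summing over runs gives
$$
S_T\le c_aQ\,\alpha^{\sqrt{2\log_aH}}\,W_T,
$$
where $c_a$ depends only on $a$. By the choice of $Q$, the factor $(1+1/Q)^{\sqrt{2\log_aH}}$ is at most $e^{\sqrt{2/\ln a}}$. The log-gain is therefore at most $\sqrt{2\ln a\ln H}+O(\ln\ln H)$. ∎
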